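# Best reply and mean field game agents in one crowd: stratification in the stationary case

Claude

*Autonomous unpublished manuscript*

**AMS subject classification.** 35Q89, 35Q84, 35B25, 49N80, 34M55

**Key words.** Mean field games, best reply strategy, mixed populations, small noise limit, Painlevé II

## Abstract

The best reply strategy (BRS) describes myopic agents, and a mean field game (MFG) describes far-sighted ones. We ask what happens when both kinds share a bounded domain and pay the same quadratic control cost and the same local congestion cost. For $C^2$ costs that are non-decreasing in the density, there is exactly one stationary state for each proportion of the two kinds.

Suppose in addition that the cost has a positive derivative in the density and grows to infinity. Then the two pure models have the same limit $\rho_0$ as the noise $\sigma$ vanishes, but a mixed crowd splits into layers. The myopic density tends to $\min(\rho_0,\ell_0)$ and the far-sighted density to $(\rho_0-\ell_0)_+$, for a constant $\ell_0$. For a fixed proper mixture the latter convergence has uniform rate $\sigma^{2/3}$. This rate is optimal, because a Painlevé II profile appears at every regular interior point of the interface.

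When $\rho_0>0$ we also expand the agents' costs. For power-law congestion, a non-constant potential and small noise, a myopic crowd then pays strictly less than a far-sighted one. Finally, for a quadratic potential with logarithmic congestion on the line, we determine at every noise level which group is over-represented at the centre.

## 1. Introduction

In a mean field game [15, 18] every agent optimises against the whole future of the population. Under the best reply strategy [9, 10] an agent simply descends the gradient of the present cost. Barker, Degond and Wolfram [4] proved existence and uniqueness for both stationary models and compared them on examples. Their examples suggest that the models agree for small noise and that MFG agents are the more averse to congestion. They also often found a lower cost for the BRS, but set this aside because their two costs were normalised differently.

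That comparison treats each model in isolation. Since the two kinds of agent have the same dynamics and preferences, they can also be placed in a single crowd. **Who then stands where, and who pays more?**

One might expect a homogeneous mixture at small noise. Indeed, for strictly increasing unbounded costs (assumptions (A₁)–(A₃) below), we prove that the pure models have a common limit $\rho_0$. However, if a fraction $\theta$ is myopic, the myopic density $b$ and the far-sighted density $m$ satisfy
$$b\to\min(\rho_0,\ell_0),\qquad m\to(\rho_0-\ell_0)_+,\qquad\text{where }\int\min(\rho_0,\ell_0)\,dx=\theta .$$
The graph of $\rho_0$ is cut horizontally, and the far-sighted agents form the upper part. So they are the ones who gather in the most congested places. Theorem 3.1, our main result, proves this and gives the optimal rate and the shape of the interface.

There is a simple formal explanation. With $\varepsilon=\sigma^2/2$ and $H(x,\cdot)$ a primitive of the cost, the stationary equations are the Euler–Lagrange equations of
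$$\int H(x,m+b)\,dx+\varepsilon\int b\log b\,dx+2\varepsilon^2\int|\nabla\sqrt m|^2\,dx .$$
The first term fixes the total density. The second makes $b$ as flat as possible underneath it, and the third rounds off the resulting corner. Our proof uses the maximum principle instead, which gives uniform estimates and allows $\rho_0$ to vanish on part of the domain.

Stationary MFGs with several populations and Neumann conditions were studied by Cirant [6]. Segregation was found in [1, 8], where all agents are far-sighted and the costs distinguish between the populations. Two BRS populations appear in [3], and [5] mixes selfish agents with agents who follow a social optimum. Mixtures of sophisticated and naive players are classical in static models [13]. The closest finite-dimensional analogue is traffic assignment with informed and uninformed drivers [20], and it is known there that noisy route choice can lower total cost [19]. We have found no earlier study of the coupled MFG–BRS system. Here the cost sees only the total density, so the separation is caused by foresight alone.

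We use the Hopf–Cole transformation as in [4, 8, 12], and we eliminate $b$ through the implicit equation of [4]. Uniqueness is a version of the Lasry–Lions argument [18]. The reduced system resembles models of a Bose condensate in a thermal cloud [16], with the far-sighted agents as the condensate. Painlevé II layers are known at the edge of Gross–Pitaevskii ground states [2, 11, 17], under symmetry or global non-degeneracy assumptions on the edge. Our layer lies inside the crowd, and its profile does not depend on the congestion law. We need non-degeneracy only at the point considered.

The rest of this section sets up the model. Section 2 proves existence and uniqueness, Section 3 treats the small noise limit, and Section 4 compares costs. Section 5 treats the quadratic example of [4] at all noise levels, and Section 6 concludes.

### 1.1 The dynamic mixed problem

Each agent follows $dX_t=\alpha_t\,dt+\sigma\,dB_t$, with $\sigma>0$, and is reflected at the boundary of a bounded connected domain $\Omega$ with outer normal $\nu$. Throughout we write
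$$\varepsilon=\frac{\sigma^2}{2},\qquad \rho=m+b,\qquad g=h(x,\rho).$$
The running cost is $\frac12|\alpha|^2+g$. Far-sighted agents use $\alpha=-\nabla u$, where $u$ is their value function, and myopic agents use $\alpha=-\nabla g$. This gives
$$\begin{aligned}
\partial_tu&=\tfrac12|\nabla u|^2-g-\varepsilon\Delta u,\\
\partial_tm&=\varepsilon\Delta m+\nabla\cdot(m\nabla u),\\
\partial_tb&=\varepsilon\Delta b+\nabla\cdot(b\nabla g),
\end{aligned}\tag{1.1}$$
with the boundary conditions
$$\partial_\nu u=\partial_\nu m=\varepsilon\,\partial_\nu b+b\,\partial_\nu g=0 .\tag{1.2}$$

### 1.2 From the dynamic problem to stationary states

A pure MFG with a non-monotone cost can oscillate periodically [7]. The presence of myopic agents excludes this, which is one reason to study stationary states. The argument is close to that of Höfer [21], in whose work the dissipation comes from discounting.

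**Proposition 1.1.** *Let $\Omega$ and $h$ be smooth, with $h$ not necessarily monotone. If a smooth solution of (1.1)–(1.2) has $m,b>0$ on $\bar\Omega$ and $(m,b,\nabla u)$ is periodic in time, then $(m,b,\nabla u)$ is independent of time.*

*Proof.* Integration by parts gives
$$\frac{d}{dt}\int\Big(\varepsilon\nabla u\cdot\nabla m+\tfrac12m|\nabla u|^2\Big)=\int g\,\partial_tm .$$
Hence
$$\frac{d}{dt}\int\Big(H(x,\rho)+\varepsilon b\log b-\varepsilon\nabla u\cdot\nabla m-\tfrac12m|\nabla u|^2\Big)=-\int b\,|\nabla(\varepsilon\log b+g)|^2 .$$
By periodicity the right side vanishes. So $\partial_tb=0$, and $g+\varepsilon\log b$ depends only on time. We absorb this function of time into $u$.

Put $\phi=e^{-u/2\varepsilon}$, and let $A=-\varepsilon\Delta-\frac12\log b$ with Neumann conditions. Then $\partial_t\phi=A\phi$ and $\partial_t(m/\phi)=-A(m/\phi)$. Over one period $T$ each of these functions is multiplied by a constant. Both are therefore positive eigenfunctions of $e^{-TA}$ at every time, hence multiples of the ground state of $A$. Conservation of mass finishes the proof. ∎

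## 2. Existence and Uniqueness of Mixed States

We assume:

- **(A₁)** $\Omega\subset\mathbb R^d$, $d\ge1$, is open, bounded and connected, with $C^{2,\alpha}$ boundary for some $\alpha\in(0,1)$.
- **(A₂)** $h\in C^2(\bar\Omega\times(0,\infty))$ and $\partial_\rho h\ge0$.

In Sections 3 and 4 we also assume:

- **(A₃)** $\partial_\rho h>0$, and $\min_xh(x,\rho)\to\infty$ as $\rho\to\infty$.

**Discussion of assumptions.** Nothing is required as $\rho\to0$. The costs $V(x)+\log\rho$ and $V(x)+\rho^p$, $p>0$, are covered for every $V\in C^2(\bar\Omega)$. Assumption (A₃) ensures that the noiseless problem determines the total density.

**Definition 2.1.** A *mixed state* with myopic fraction $\theta\in[0,1]$ is a quadruple $(m,b,u,\lambda)\in C^2(\bar\Omega)^3\times\mathbb R$, with $m,b\ge0$ and $\rho>0$ on $\bar\Omega$, that satisfies (1.2) and
$$\begin{gathered}
-\varepsilon\Delta u+\tfrac12|\nabla u|^2+\lambda=g,\\
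\varepsilon\Delta m+\nabla\cdot(m\nabla u)=0,\qquad \varepsilon\Delta b+\nabla\cdot(b\nabla g)=0,\\
\int m=1-\theta,\qquad\int b=\theta,\qquad\int u=0 .
\end{gathered}\tag{2.1}$$

For $\theta=0$ this is the MFG of [4]. For $\theta=1$ it is the BRS, and $(u,\lambda)$ describes a single far-sighted agent in the myopic crowd.

**Remark 2.2.** Testing the two Fokker–Planck equations with $me^{u/\varepsilon}$ and $be^{g/\varepsilon}$ shows that these functions are constant. Put $\phi=e^{-u/2\varepsilon}$ and $\tau=(g-\lambda)/\varepsilon$. Apart from the integral constraints, the problem is then equivalent to
$$2\varepsilon\Delta\phi=\tau\phi,\quad\partial_\nu\phi=0,\qquad m=\kappa\phi^2,\qquad b=\ell e^{-\tau},\qquad h(x,m+b)=\lambda+\varepsilon\tau,\tag{2.2}$$
with $\phi>0$ and constants $\kappa,\ell\ge0$. We write $\psi=\sqrt m$, which is a multiple of $\phi$. In particular,
$$\int\tau m=-2\varepsilon\int|\nabla\psi|^2 .\tag{2.3}$$

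We use two elementary facts. The first is a form of the maximum principle.

**(MP)** Let a $C^2$ function $v$ have a local maximum at $x$ relative to $\bar\Omega$, and suppose $\partial_\nu v(x)\le0$ if $x\in\partial\Omega$. Then $\nabla v(x)=0$ and $\Delta v(x)\le0$.

Indeed, at a boundary maximum the tangential derivatives vanish and $\partial_\nu v\ge0$, so $\nabla v=0$. The Hessian is then non-positive on all inward directions, and hence on all directions.

For the second fact, let $\psi_1,\psi_2$ be positive Neumann eigenfunctions of $-2\varepsilon^2\Delta+g_1$ and $-2\varepsilon^2\Delta+g_2$, with equal $L^2$ norms. Each is the only positive minimiser, at that norm, of its own quadratic form. Adding the two resulting inequalities gives
$$\int(g_1-g_2)(\psi_1^2-\psi_2^2)\le0,\quad\text{with equality only if }\psi_1=\psi_2 .\tag{2.4}$$

**Lemma 2.3.** *Let $f$ satisfy (A₂) and let $M>0$. There is a unique pair $(\psi,\lambda)$, with $0<\psi\in C^{2,\alpha}(\bar\Omega)$, such that*
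$$-2\varepsilon^2\Delta\psi+f(x,\psi^2)\psi=\lambda\psi,\qquad\partial_\nu\psi=0,\qquad\int\psi^2=M .$$
*Moreover $|\lambda|$ and $\|\log\psi\|_\infty$ are bounded in terms of $\Omega,\varepsilon,M$ and $\Lambda=\max_x|f(x,M/|\Omega|)|$.*

*Proof.* Uniqueness follows from (2.4) and monotonicity.

For existence, let $\bar\psi^2=M/|\Omega|$, and first truncate the second argument of $f$ to an interval $[1/n,n]$ containing $\bar\psi^2$. The functional
$$\int\Big(2\varepsilon^2|\nabla\psi|^2+\int_0^{\psi^2}f(x,s)\,ds\Big)dx\tag{2.5}$$
has a non-negative minimiser in $H^1$ subject to $\int\psi^2=M$. By elliptic regularity, the strong maximum principle and Hopf's lemma, it is a positive $C^{2,\alpha}$ solution of the truncated problem.

Applying (MP) at the maximum and minimum of $\psi$ gives $|\lambda|\le\Lambda$. Put $\mu=\Lambda/\varepsilon^2$. By monotonicity, $v_1=\max(\psi,\bar\psi)$ and $v_2=\min(\psi,\bar\psi)$ satisfy $-\Delta v_1\le\mu v_1$ and $-\Delta v_2\ge-\mu v_2$ in the weak Neumann sense. Therefore
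$$v_1\le e^{\mu}e^{\Delta}v_1,\qquad v_2\ge e^{-\mu}e^{\Delta}v_2 ,$$
where $e^\Delta$ is the Neumann heat semigroup at time one. Its kernel lies between two positive constants. The first inequality and the mass constraint give $\psi\le C$. Then $\int v_2\ge c\int\psi^2=cM$, and the second inequality bounds $\psi$ from below. These bounds do not depend on $n$, so the truncation is inactive for large $n$. ∎

**Theorem 2.4.** *Under (A₁) and (A₂) there is exactly one mixed state for every $\sigma>0$ and $\theta\in[0,1]$.*

*Proof.* *Existence.* The case $\theta=0$ is Lemma 2.3, so let $\theta>0$. For $t\in\mathbb R$ and $s\ge0$, let $B_t(x,s)$ be the unique positive root $B$ of
$$\varepsilon\log B+h(x,s+B)=t .$$
It is $C^2$ in all variables and non-increasing in $s$. For fixed $s$ it tends to $0$ as $t\to-\infty$ and to $\infty$ as $t\to\infty$, uniformly in $x$. The effective cost
$$f_t(x,s)=h\big(x,s+B_t(x,s)\big)=t-\varepsilon\log B_t(x,s)$$
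satisfies (A₂).

If $\theta<1$, let $m_t=\psi^2$ be given by Lemma 2.3 with $f=f_t$ and $M=1-\theta$. If $\theta=1$, let $m_t=0$. The bounds in the lemma, Schauder estimates and uniqueness show that $t\mapsto m_t$ is continuous into $C(\bar\Omega)$. So $\Phi(t)=\int B_t(x,m_t)\,dx$ is continuous.

Since $B_t(x,m_t)\le B_t(x,0)$, we have $\Phi(t)\to0$ as $t\to-\infty$. Since $m_t\le2/|\Omega|$ on a set of measure at least $|\Omega|/2$, we have $\Phi(t)\to\infty$ as $t\to\infty$. Choose $t$ with $\Phi(t)=\theta$, and put $m=m_t$ and $b=B_t(x,m_t)$. Taking $(\phi,\lambda)$ to be the principal eigenpair of $-2\varepsilon^2\Delta+g$ gives a solution of (2.2).

*Uniqueness.* For two mixed states, monotonicity gives
$$0\le\int(g_1-g_2)(m_1-m_2)+\int(g_1-g_2)(b_1-b_2).$$
The first term is zero if $\theta=1$ and is otherwise governed by (2.4). The second is zero if $\theta=0$ and otherwise equals $-\varepsilon\int(\log b_1-\log b_2)(b_1-b_2)$. Both are non-positive, so both vanish, and $m_1=m_2$, $b_1=b_2$. The common cost $g$ then determines $u$ and $\lambda$. ∎

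## 3. The Small Noise Limit

Assume (A₁)–(A₃), and define
$$R(x,t)=\inf\{s>0:h(x,s)\ge t\},\qquad N(t)=\int R(x,t)\,dx .$$
The function $R$ is continuous on $\bar\Omega\times\mathbb R$ and non-decreasing in $t$. Where it is positive, it is $C^2$ and $\partial_tR=1/\partial_\rho h>0$. So $N(\lambda_0)=1$ for exactly one $\lambda_0$, which lies in
$$I=\big[\min_xh(x,1/|\Omega|),\ \max_xh(x,1/|\Omega|)\big].$$
Put $\rho_0=R(\cdot,\lambda_0)$. This is the noiseless equilibrium: the cost equals $\lambda_0$ where $\rho_0>0$ and is no smaller elsewhere. Using a small ball on which $\rho_0>0$, we see that
$$|N(t)-1|\ge c\,|t-\lambda_0|\quad\text{for }t\text{ in a bounded set.}\tag{3.1}$$

The map $l\mapsto\int\min(\rho_0,l)$ is a homeomorphism from $[0,\max\rho_0]$ onto $[0,1]$. Let $\ell_0$ be the preimage of $\theta$, and put
$$m_0=(\rho_0-\ell_0)_+,\qquad b_0=\min(\rho_0,\ell_0).$$

Hastings and McLeod [14] proved, in an equivalent normalisation, that the Painlevé II problem
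$$W''=(W^2-t)W,\qquad W(-\infty)=0,\qquad W(t)\sim\sqrt t\ \text{ as }t\to+\infty\tag{3.2}$$
has exactly one solution. We denote it by $W$.

**Theorem 3.1.** *Assume (A₁)–(A₃), and let $\sigma\to0$.*

1. *The differences $m-m_0$ and $b-b_0$ tend to zero uniformly in $x\in\bar\Omega$ and $\theta\in[0,1]$. In particular, the pure MFG and BRS densities both tend to $\rho_0$.*
2. *For fixed $\theta\in(0,1)$ we have $\|m-m_0\|_\infty=O(\sigma^{2/3})$. The same bound holds for $b-b_0$ on compact subsets of $\{x\in\bar\Omega:\rho_0(x)>0\}$.*
3. *Fix $\theta\in(0,1)$. Suppose that $x_0\in\Omega$ satisfies $\rho_0(x_0)=\ell_0$ and $\nabla\rho_0(x_0)=Ge$, with $G>0$ and $|e|=1$. Put $L=(\sigma^2\ell_0/G)^{1/3}$. Then*
$$\frac{m(x_0+Ly)}{GL}\longrightarrow W(e\cdot y)^2>0\qquad\text{locally uniformly in }y\in\mathbb R^d .$$
*Whenever such a point exists, the rate in part 2 is therefore optimal.*

*Proof (outline).* Put
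$$r=R(\cdot,\lambda),\qquad a=(r-\ell)_+,\qquad R_\ell=\max(R,\ell).$$
Lemma 3.2 shows that $m-a$ has the sign of $\tau$ and is controlled by $|\tau|$. Lemma 3.3 combines this with $2\varepsilon\Delta\phi=\tau\phi$ to bound $m-a$. Neither step needs a lower bound on $\ell$. The mass constraints then identify $\lambda$ and $\ell$. Part 3 follows by rescaling and a Liouville theorem, Lemma 3.4.

From now on $\varepsilon\le1$, and $c,C$ denote positive constants independent of $\varepsilon$.

### 3.1 Pointwise estimates

**Lemma 3.2.** *For every $\theta\in[0,1]$ we have $\lambda\in I$ and $\rho,\ell\le\max r$. Moreover $\tau(m-a)\ge0$, and*
$$|m-a|\le\ell\,|1-e^{-\tau}|+|R_\ell(x,\lambda+\varepsilon\tau)-R_\ell(x,\lambda)| .\tag{3.3}$$

*Proof.* By (2.2), $\rho=R(x,\lambda+\varepsilon\tau)$ and $b=\ell e^{-\tau}$. Hence
$$\tau\ge0\ \Longrightarrow\ \rho\ge r,\ \ b\le\ell;\qquad\qquad\tau\le0\ \Longrightarrow\ r\ge\rho\ge b\ge\ell .\tag{3.4}$$
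Thus $m=\rho-b$ satisfies $m\ge a$ in the first case and $m\le a$ in the second. Inequality (3.3) now follows from
$$m-a=(\ell-b)+\big(\rho-\max(r,\ell)\big).$$

At a maximum of $\phi$ we have $\tau\le0$ by (MP), so $\max m+\ell\le\max r$. At a minimum we have $\tau\ge0$, so $\min m+\ell\ge\min r$. By (3.4), $\rho$ lies between $r$ and $m+\ell$ at every point. Therefore $\min r\le\rho\le\max r$. Integrating gives $\min r\le1/|\Omega|\le\max r$, which implies $\lambda\in I$. ∎

In particular $m$, $b$, $a$ and $\ell$ are uniformly bounded. Let $\omega$ be a modulus of continuity of $R$ on $\bar\Omega\times(I+[-1,1])$. Using (3.3) where $|\tau|\le1$, and boundedness elsewhere, we obtain
$$|m-a|\le K|\tau|+\gamma,\tag{3.5}$$
with $\gamma=\omega(\varepsilon)$ and $K$ independent of $\varepsilon$ and $\theta$. If $\ell$ stays bounded away from zero, then $R_\ell$ is uniformly Lipschitz on the same set. In that case $a$ is uniformly Lipschitz, and (3.5) holds with $\gamma=0$ and a larger $K$.

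**Lemma 3.3.** *There are $s_0,C>0$, depending only on $\Omega$, such that (3.5) implies*
$$|m(x)-a(x)|\le\operatorname*{osc}_{\bar\Omega\cap B(x,s)}a+\gamma+\frac{CK\varepsilon}{s^2}\qquad\text{for }x\in\bar\Omega,\ 0<s\le s_0 .$$

*Proof.* The uniform exterior ball condition gives $(y-x)\cdot\nu(y)\ge-C_0|y-x|^2$ for $y\in\partial\Omega$ and $x\in\bar\Omega$. Fix $\zeta\in C^2(\bar\Omega)$ with $\zeta\ge0$ and $\partial_\nu\zeta\ge2C_0$, and define
$$\chi(y)=1-e^{\zeta(y)}\frac{|y-x|^2}{s^2}.$$
Then $\chi(x)=1$, $\chi\le1$ and $\partial_\nu\chi\le0$. The set $\{\chi>0\}$ lies in $B(x,s)$. If $s_0$ is small, then on this set
$$\frac{1-\chi}{s^2}\le|\nabla\chi|^2\le\frac C{s^2},\qquad|\Delta\chi|\le\frac C{s^2}.$$

For the lower bound, let $y$ maximise $2\log\chi-\log\phi$ over $\{\chi>0\}\subset\bar\Omega$. Then $m(x)\ge m(y)$. By (MP), at $y$ we have
$$\frac{\tau}{2\varepsilon}=\frac{\Delta\phi}{\phi}\ge\frac{\Delta(\chi^2)}{\chi^2}\ge\frac2{s^2}\Big(\frac{1-\chi}{\chi^2}-\frac C\chi\Big)\ge-\frac{C'}{s^2}.$$
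The sign property in Lemma 3.2 and (3.5) give $m(y)\ge a(y)-\gamma-2C'K\varepsilon/s^2$.

For the upper bound, let $y$ instead maximise $\log\chi+\log\phi$. Then $m(x)\le\chi(y)^2m(y)$, and at $y$
$$\frac{\tau}{2\varepsilon}\le\chi\,\Delta(1/\chi)\le\frac{C}{s^2\chi^2}.$$
Since $m\le a+\gamma+K\tau_+$, we get $m(x)\le a(y)+\gamma+2CK\varepsilon/s^2$. ∎

*Proof of part 1 of Theorem 3.1.* All estimates in this step are uniform in $\theta$. Lemma 3.3 with $s=\varepsilon^{1/3}$ gives $\delta:=\|m-a\|_\infty\to0$. Since $r-a=\min(r,\ell)$, (3.4) yields
$$\begin{aligned}
\min(r,\ell)=\ell\le b\le r-m\le\ell+\delta&\qquad\text{where }\tau\le0,\\
\min(r,\ell)-\delta\le r-m\le b\le\ell&\qquad\text{where }\tau\ge0 .
\end{aligned}\tag{3.6}$$
In the second case either $b\le\varepsilon$, or $\tau\le\log(C/\varepsilon)$ and hence $b\le\rho\le r+\omega(\varepsilon\log(C/\varepsilon))$. So $b-\min(r,\ell)\to0$ uniformly.

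It follows that $\rho-r\to0$ and $N(\lambda)\to1$. Hence $\lambda\to\lambda_0$ and $r\to\rho_0$. Finally, $\int\min(\rho_0,\ell)-\theta\to0$ and $\ell\le\max\rho_0+o(1)$. Since $\theta\mapsto\ell_0$ is uniformly continuous, $\ell-\ell_0\to0$. ∎

*Proof of part 2.* Write $\eta=\varepsilon^{1/3}$. Now $0<\ell_0<\max\rho_0$ and $\ell\to\ell_0$. So $a$ is uniformly Lipschitz and we may take $\gamma=0$. Lemma 3.3 with $s=\eta$ gives $\delta\le C\eta$.

By (3.6), $b\le\ell+C\eta$, so $\tau\ge-C\eta$. Then (2.3) gives $\int\tau_+m\le C\eta$. Consequently
$$\int_{\{\tau>1/\eta\}}\rho\le C\eta^2+Ce^{-1/\eta}\le C\eta^2 .$$
Integrating $\rho=R(x,\lambda+\varepsilon\tau)$, we find
$$N(\lambda-C\varepsilon\eta)\le1\le N(\lambda+\eta^2)+C\eta^2 .$$
By (3.1) and the Lipschitz bound on $R_\ell$,
$$\lambda=\lambda_0+O(\eta^2),\qquad a=(\rho_0-\ell)_++O(\eta^2).\tag{3.7}$$

The function $l\mapsto\int(\rho_0-l)_+$ has slope at most $-c$ near $\ell_0$, and at $\ell_0$ it equals $\int m$. Therefore
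$$|\ell-\ell_0|\le C\big(\|m-a\|_{L^1}+\eta^2\big)\le C\eta .\tag{3.8}$$
This proves $\|m-m_0\|_\infty\le C\eta$.

On a compact subset of $\{\rho_0>0\}$, part 1 bounds $b$ from below, so $\tau$ is bounded. There $\rho=\rho_0+O(\eta^2)$, and the estimate for $b=\rho-m$ follows. ∎

### 3.2 The interface

**Lemma 3.4.** *The equation $\Delta\Psi=(\Psi^2-y_1)\Psi$ has at most one positive solution on $\mathbb R^d$ for which $\Psi^2-(y_1)_+$ is bounded. If this solution exists, it is $W(y_1)$.*

*Proof.* Let $\Psi_1,\Psi_2$ be two such solutions, with $|\Psi_i^2-(y_1)_+|\le C_1$. Their difference is bounded and satisfies $\Delta(\Psi_1-\Psi_2)=Q\,(\Psi_1-\Psi_2)$, where
$$Q=\Psi_1^2+\Psi_1\Psi_2+\Psi_2^2-y_1\ge|y_1|-2C_1 .$$
We have $\Psi_i\ge1$ for $y_1\ge C_1+1$. Harnack's inequality in a slab then gives $\Psi_i\ge c_0>0$ on the half-space $\{y_1\ge-2C_1-1\}$.

For a constant $\xi>0$, the function $Z=\Psi_2+\xi$ satisfies
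$$QZ-\Delta Z=\Psi_1\Psi_2(\Psi_1+\Psi_2)+\xi Q .$$
On the half-space this is at least $2c_0^2\Psi_2-2C_1\xi$, which exceeds $c_0^2Z$ if $\xi$ is small. Outside it, $Q\ge1$ and $Z$ is bounded. So $QZ-\Delta Z\ge cZ$ everywhere. The bounded function $v=(\Psi_1-\Psi_2)/Z$ solves
$$\Delta v+2\nabla\log Z\cdot\nabla v=\Big(Q-\frac{\Delta Z}{Z}\Big)v .$$
Interior gradient estimates give $|\nabla\log Z|\le C(1+|y|)$.

For $t>0$ the function $v-t\log(1+|y|^2)$ attains its maximum. If that maximum is positive, the equation gives $cv\le Ct$ at the maximum point. Letting $t\to0$ shows that $v\le0$. Exchanging the two solutions gives $\Psi_1=\Psi_2$.

By uniqueness a solution is invariant under translations orthogonal to the $y_1$-axis, so it depends only on $y_1$. For $y_1<0$ it is bounded and satisfies $\Psi''\ge|y_1|\Psi$, so it tends to zero at $-\infty$. Hence it solves (3.2). ∎

*End of proof of Theorem 3.1.* An error of order $\eta$ in $\ell$ would shift the profile, so we first improve (3.8) to
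$$\ell=\ell_0+o(\eta).\tag{3.9}$$
Since $\delta\le C\eta$, by dominated convergence it suffices to show that $m(x)-a(x)=o(\eta)$ for almost every $x\in\Omega$. The set $\{\rho_0=\ell_0,\ \nabla\rho_0\ne0\}$ is null, which leaves two cases.

Suppose first that $\rho_0(x)<\ell_0$, or that $\rho_0(x)=\ell_0$ and $\nabla\rho_0(x)=0$. By (3.7), the oscillation of $a$ on $B(x,T\eta)$ is $o(\eta)$ for each fixed $T$. Lemma 3.3 gives
$$\limsup_{\eta\to0}\frac{|m(x)-a(x)|}{\eta}\le \frac{C}{T^2},$$
and we let $T\to\infty$.

Suppose next that $\rho_0(x)>\ell_0$, and take $s=\eta^{4/3}$. On $\bar B(x,s)$ we have $\psi\ge c$ and $\operatorname{osc}\psi\le C_2\eta$. So $\psi(y)-2C_2\eta|y-x|^2/s^2$ attains its maximum over this ball at an interior point $y$. There $\tau\le C\varepsilon\eta/s^2=Cs$, and therefore
$$m(x)\le m(y)\le a(y)+Cs\le a(x)+Cs .$$
Minimising $\psi(y)+2C_2\eta|y-x|^2/s^2$ gives the matching lower bound. This proves (3.9).

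Now choose coordinates with $e=e_1$, and put $\Psi_\varepsilon(y)=\psi(x_0+Ly)/\sqrt{GL}$. Note that $L$ is a fixed multiple of $\eta$. For $y$ in a bounded set, (3.7) and (3.9) give
$$r-\ell=GL\,(y_1+o(1)).$$
Part 2 gives $b-\ell=O(\eta)$ there, so $\tau=O(\eta)$ and
$$m=R(x,\lambda+\varepsilon\tau)-\ell e^{-\tau}=r-\ell+\ell_0\tau+o(\eta).$$
Since $L^2/(2\varepsilon)=\ell_0/(GL)$, equation (2.2) becomes
$$\Delta\Psi_\varepsilon=\big(\Psi_\varepsilon^2-y_1+o(1)\big)\Psi_\varepsilon ,$$
with a locally uniform error.

By part 2 and interior estimates, the family $\Psi_\varepsilon$ is precompact in $C^1_{\rm loc}$. Every limit $\Psi$ solves the equation of Lemma 3.4, and part 2 gives $|\Psi^2-(y_1)_+|\le C$ on all of $\mathbb R^d$. In particular $\Psi\not\equiv0$, so $\Psi>0$ by the strong maximum principle. Lemma 3.4 gives $\Psi=W(y_1)$. ∎

**Remark 3.5.** Put $\theta_*=|\Omega|\min\rho_0$. If $\theta\le\theta_*$, then $b_0=\theta/|\Omega|$, so the myopic agents become uniformly distributed. If $\theta>\theta_*$, the far-sighted agents vacate the non-empty region $\{\rho_0<\ell_0\}$.

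For $h=V(x)+F(\rho)$ and $0<\theta<1$, the set $\{m_0>0\}$ equals $\{V<\lambda_0-F(\ell_0)\}$. So in a double well with unequal depths, a sufficiently small far-sighted minority ends up entirely in the deeper well as $\sigma\to0$, whatever the widths.

## 4. Comparison of Costs

We measure both groups by the long-run average of the running cost $\frac12|\alpha|^2+g$. Multiplying the first equation of (2.1) by $m$ and using $\varepsilon\nabla m=-m\nabla u$ gives $\int m(g+\frac12|\nabla u|^2)=(1-\theta)\lambda$. The costs per agent are therefore
$$J_{\rm MFG}=\lambda,\qquad J_{\rm BRS}=\frac1\theta\int b\,\Big(g+\tfrac12|\nabla g|^2\Big)\quad(\theta>0).$$
The average over the crowd is $S(\theta)=(1-\theta)J_{\rm MFG}+\theta J_{\rm BRS}$, with $S(0)=\lambda$. Multiplying the same equation by $b$ gives
$$J_{\rm BRS}-J_{\rm MFG}=\frac1{2\theta}\int b\,|\nabla g-\nabla u|^2\ge0 .\tag{4.1}$$
Within one crowd, then, foresight is never a disadvantage. Comparing different crowds gives another answer.

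In this section we assume that $\rho_0>0$ on $\bar\Omega$. Since $\lambda_0\in I$, this holds whenever $\lim_{\rho\to0}\max_xh(x,\rho)<\min_xh(x,1/|\Omega|)$, which is assumption (MFG₂) of [4].

**Theorem 4.1.** *Assume (A₁)–(A₃) and $\rho_0>0$ on $\bar\Omega$. Let $w$ be the probability density proportional to $1/\partial_\rho h(x,\rho_0(x))$, and put $\tau_0=\log\max(1,\ell_0/\rho_0)$. For each fixed $\theta\in[0,1]$, as $\varepsilon\to0$,*
$$J_{\rm MFG}=\lambda_0-\varepsilon\int\tau_0w+o(\varepsilon),\qquad S(\theta)=\lambda_0+\varepsilon S_1(\theta)+o(\varepsilon),$$
*where $S_1(\theta)=\int\tau_0\,(\rho_0-w)$.*

*Proof.* Let $\theta>0$. By part 1 of Theorem 3.1 and its proof, $\tau=\log(\ell/b)\to\tau_0$ uniformly. The mean value theorem gives
$$0=\int(\rho-\rho_0)=\int\big(\partial_tR(x,\lambda_0)+o(1)\big)\,(\lambda-\lambda_0+\varepsilon\tau),$$
with a uniform $o(1)$. This is the expansion of $\lambda$. Next,
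$$S(\theta)=\lambda+\varepsilon\int b\tau+\frac{\varepsilon^2}2\int\frac{|\nabla b|^2}{b},$$
and $\int b\tau\to\int b_0\tau_0=\int\rho_0\tau_0$.

It remains to show that the last term is $o(\varepsilon)$. Since $\varepsilon\log b+g$ is constant,
$$(\varepsilon/b+\partial_\rho h)\nabla b=-\nabla_xh-\partial_\rho h\,\nabla m .$$
Hence $|\nabla b|\le C(1+|\nabla\psi|)$. By (2.3), $2\varepsilon\int|\nabla\psi|^2\to-\int\tau_0m_0=0$. As $b$ is bounded below, this suffices.

Now let $\theta=0$, so that $\tau_0=0$. Comparing the ground state $\psi$ with $\sqrt{\rho_0}$ in the Rayleigh quotient gives
$$2\varepsilon^2\int|\nabla\psi|^2+\int(g-\lambda_0)(m-\rho_0)\le2\varepsilon^2\int|\nabla\sqrt{\rho_0}|^2 .$$
Here $g-\lambda_0=h(x,m)-h(x,\rho_0)$, and $m\to\rho_0$ uniformly. It follows that $\|\nabla\psi\|_2\le C$ and $\|g-\lambda_0\|_2\le C\varepsilon$. Taylor expansion of $\int R(x,g)=\int R(x,\lambda_0)$ yields $\int w(g-\lambda_0)=O(\varepsilon^2)$. Also
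$$\int w(g-\lambda)=-2\varepsilon^2\int\nabla\psi\cdot\nabla(w/\psi)=O(\varepsilon^2).$$
Subtracting gives $\lambda=\lambda_0+O(\varepsilon^2)$. ∎

**Corollary 4.2.** *Under the assumptions of Theorem 4.1, let $h=V(x)+F(\rho)$ with $V$ non-constant. Then $\theta_*<1$ and $S_1=0$ on $[0,\theta_*]$. On $[\theta_*,1]$ the function $S_1$ is*

- *strictly decreasing if $\rho F'(\rho)$ is strictly increasing;*
- *zero if $\rho F'(\rho)$ is constant;*
- *strictly increasing if $\rho F'(\rho)$ is strictly decreasing.*

*In particular, if $F=\rho^p$ with $p>0$, then $S(1)<S(0)$ for all sufficiently small $\sigma$.*

*Proof.* Since $F(\rho_0)=\lambda_0-V$, the density $\rho_0$ is non-constant, so $\theta_*<1$. By Fubini's theorem,
$$S_1(\theta)=\int_0^{\ell_0}\frac{dt}{t}\int_{\{\rho_0<t\}}(\rho_0-w)\,dx .$$
The inner integral vanishes for $t\le\min\rho_0$.

Both $w$ and $\rho_0$ have mass one, and $w/\rho_0$ is proportional to $1/(\rho_0F'(\rho_0))$. In the first case this ratio is strictly larger on $\{\rho_0<t\}$ than on the complement. So the inner integral is negative for $\min\rho_0<t<\max\rho_0$. In the second case it is zero, and in the third it is positive. Finally, $\ell_0$ increases strictly from $\min\rho_0$ to $\max\rho_0$ as $\theta$ runs over $[\theta_*,1]$. ∎

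Under these assumptions, with power-law congestion and small noise, foresight is a social dilemma. By (4.1) no individual loses by acquiring it, yet everyone pays more when all have it than when none do.

## 5. Quadratic Potential

We now take $h=\beta x^2+\log\rho$ on $\mathbb R$, with $\beta>0$, which is the example solved explicitly for the pure models in [4]. Fix $\theta\in(0,1)$. Here a mixed state means a smooth positive solution of (2.2), without the boundary condition, with masses $1-\theta$ and $\theta$ and with
$$\psi\in\Sigma:=\{v\in H^1(\mathbb R):xv\in L^2(\mathbb R)\}.$$

**Proposition 5.1.** *For all $\beta,\sigma>0$ and $\theta\in(0,1)$, mixed states exist, and their densities $m,b$ are unique and even. As a function of $|x|$, the ratio $m/b$ is*

- *strictly decreasing if $(2\beta-1)\sigma^2<2$;*
- *constant if $(2\beta-1)\sigma^2=2$;*
- *strictly increasing if $(2\beta-1)\sigma^2>2$.*

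*Proof.* Put $k=2\beta\varepsilon/(1+\varepsilon)$. The three cases are $k<1$, $k=1$ and $k>1$.

*Existence and uniqueness.* We follow the proof of Theorem 2.4. Here $B_t(x,s)\le B_t(x,0)=e^{(t-\beta x^2)/(1+\varepsilon)}$, so
$$\frac{t}{1+\varepsilon}+\frac{kx^2}2\le f_t(x,s)\le\beta x^2+\log\big(s+e^{t/(1+\varepsilon)}\big).$$
The space $\Sigma$ embeds compactly in $L^2$ and continuously in $L^\infty$. So (2.5) has a smooth positive minimiser of mass $1-\theta$ in $\Sigma$, without truncation. These minimisers and their multipliers are bounded locally uniformly in $t$.

The potentials $f_t(x,\psi^2)$ lie between two confining quadratics. Positive eigenfunctions in $\Sigma$ are therefore ground states, and (2.4) holds. This makes $m_t$ unique, and by compactness it depends continuously on $t$, locally uniformly in $x$.

The Gaussian bound on $B_t$ shows that $\Phi$ is continuous and tends to zero at $-\infty$. It tends to infinity at $+\infty$ because $m_t\le1$ on at least half of $[0,2]$. This proves existence. The uniqueness argument is unchanged, since all its integrals converge. Uniqueness implies evenness.

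*Monotonicity.* Put $z=u'-kx$. Then $z(0)=0$ and $\int mz^2<\infty$. From $g'=2\beta x+\rho'/\rho$ and $\varepsilon\rho'=-mu'-bg'$ we obtain
$$g'=kx-\mu z,\qquad\mu=\frac{m}{\varepsilon\rho+b}>0 .$$
Hence
$$\varepsilon\big(\log(m/b)\big)'=g'-u'=-(1+\mu)z .\tag{5.1}$$
Differentiating the equation for $u$ gives $-\varepsilon u'''+u'u''=g'$, which becomes
$$-\varepsilon(mz')'+(k+\mu)\,mz=k(1-k)\,x\,m .\tag{5.2}$$

Let $k\le1$ and write $z_-=\max(-z,0)$. Take cut-offs $\chi_n\uparrow1$ with compact support and $\|\chi_n'\|_\infty\to0$. Testing (5.2) on $(0,\infty)$ with $-z_-\chi_n^2$ gives
$$k\int_0^\infty mz_-^2\chi_n^2\le\varepsilon\int_0^\infty mz_-^2(\chi_n')^2\longrightarrow0 .$$
So $z\ge0$ on $(0,\infty)$. In the same way $z\le0$ there if $k\ge1$. If $k\ne1$, a zero of $z$ at some $x>0$ would be an extremum at which the two sides of (5.2) have incompatible signs. The claim follows from (5.1). ∎

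The threshold does not depend on $\theta$. It is also exactly where the two Gaussian variances computed in [4] coincide. The stronger congestion aversion of the MFG, seen there for large $\beta$, thus persists in every mixture above the threshold and is reversed below it.

## 6. Conclusion and outlook

Under (A₁)–(A₃), the stationary BRS and MFG have the same total density at vanishing noise, but their agents are not interchangeable. In a common crowd the myopic agents fill the bottom of the profile and the far-sighted agents fill the top. At regular interior points of the interface the transition has width of order $\sigma^{2/3}$ and a shape independent of the congestion law.

We have proved the cost expansion only when $\rho_0>0$. If the limiting crowd leaves part of the domain empty, its outer edge needs a separate analysis. For the dynamic problem we have excluded periodic solutions, but we have not proved well-posedness or convergence to the mixed state.
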